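# SIZE-INDEPENDENT RELAXATION FACTORS FOR ASYNCHRONOUS SOR BY PLACEMENT OF THE VARIABLES

Claude

*Autonomous unpublished manuscript*

**Abstract.** De Leone's relaxation interval for partially asynchronous successive overrelaxation (SOR) shrinks with the largest delay and with the number of simultaneous updates, and hence implicitly with problem size. We show that both dependences can be removed by choosing which variable is stored where. Consider a symmetric linear complementarity problem whose quadratic objective is bounded below. Suppose that the link latencies of the machine are bounded and are either fixed or drawn afresh at each instant from a fixed distribution. Then there is a placement of the variables for which every accumulation point is almost surely a solution, for all relaxation factors up to $c_p/((1+R+\beta)\rho(M))$. Here $R$ bounds the duration of an update, $\beta$ is the largest mean of order $p>2$ of the latencies at one storage position, and $c_p$ depends only on $p$. The order in $\beta$ is optimal, and a random placement does not attain it. If the network switches arbitrarily among $N$ latency distributions, $\beta$ is computed from the worst state of each link and multiplied by $\sqrt{\log 2N}$. This factor is optimal up to $\sqrt{\log\log N}$. The proof rests on a permutation theorem for Schur products that extends Kadison–Singer paving. It is an existence proof, and its constants are far from practical.

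**Key words.** Linear complementarity, asynchronous methods, successive overrelaxation, Schur products, Kadison–Singer problem.

## 1. Introduction

Let $M\neq0$ be a real symmetric $n\times n$ matrix and let $q\in\mathbb R^n$. Our subject is the asynchronous solution of the linear complementarity problem

$$Mx+q\ge0,\qquad x\ge0,\qquad x^T(Mx+q)=0. \tag{1.1}$$

We assume throughout that $F(x):=\frac12x^TMx+q^Tx$ has a finite infimum $F^*$ on $\mathbb R^n_+$. De Leone [7, Theorem 5.4] proved that every accumulation point of partially asynchronous SOR solves (1.1) if the relaxation factor satisfies

$$0<\omega<\frac{2}{(2B_0\sqrt{\mathcal L}+1)\rho(M)}. \tag{1.2}$$

Here $B_0$ bounds the delays and the gaps between updates, and $\mathcal L$ is the largest number of simultaneous updates. This removed the explicit factor $n$ from a bound of Bertsekas and Tsitsiklis [3]. As De Leone observed, the size of the problem is still present, because $B_0\mathcal L\ge n$. The question remains whether arbitrarily many processors, joined by links of unequal speed, can use a relaxation factor that does not tend to zero.

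Later work has taken other directions. Tseng [17] proved linear convergence for sufficiently small steps. The deterministic bound of Cheung and Cole [6] involves $\log n$ and the number of overlapping updates. The results of [1, 10] and the coordinate-update results of [8] require random selection of the component to be updated, with the outdated vector independent of that selection. Carson and Ma [4] allow locally stored components to be current, and their bound involves the absolute row sums of the matrix. To our knowledge, no interval that is free of both $n$ and $\mathcal L$, and depends on $M$ only through $\rho(M)$, has been obtained for general link latencies.

We obtain such an interval without changing the iteration. Latencies belong to the machine, while the assignment of variables to storage positions is ours to choose. Suppose that at each instant the latency matrix is drawn from one of $N$ given distributions. Fixed latencies are a case of $N=1$. Under the assumptions of Section 2, our main result (Theorem 5.3) gives a placement for which it suffices that

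$$0<\omega\le\frac{c_p}{\left(1+R+\beta\sqrt{\log 2N}\right)\rho(M)}. \tag{1.3}$$

In this bound $R$ is the longest duration of an update and $\beta$ is a mean latency of order $p>2$. The size of the problem, the number of processors and the largest latency do not appear. The update times are arbitrary, subject to bounded gaps. Unlike (1.2), the bound needs a chosen placement and a limit on the number of network states. We show that neither requirement can be dropped.

The closest earlier work is that of Oswald and Zhou [13]. They used the solution of the Kadison–Singer problem [11] to reorder a matrix so that its triangular part has norm $O(\rho(M))$, which gives size-independent estimates for sequential SOR. An asynchronous machine replaces the triangle by an arbitrary pattern. Our main tool (Theorem 4.1) is a reordering theorem for arbitrary patterns, without the factors of $\log n$ that occur in estimates for random submatrices such as [16].

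The paper is arranged as follows. Section 2 describes the algorithm and the machine. Section 3 adapts a recent discrepancy argument [2] to our needs. Section 4 proves the reordering theorem, and Section 5 derives (1.3) together with rates of convergence. Section 6 contains examples that delimit the result.

Our notation is as follows. The positive part is written $(\cdot)_+$. The symbol $\|\cdot\|$ denotes the Euclidean norm and its operator norm, $\|\cdot\|_F$ is the Frobenius norm, and $\rho$ is the spectral radius. For symmetric $A$, $r(A)$ is the largest Euclidean norm of a row, so that $r(A)\le\rho(A)$. We write $A\preceq A'$ if $A'-A$ is positive semidefinite. For $A\succeq0$ we put $\|A\|_{(m)}:=(\operatorname{tr}A^m)^{1/m}$. The all-ones vector and matrix are $\mathbf 1$ and $J$, and $\log$ has base 2.

## 2. The Asynchronous SOR Algorithm with a placement

The machine has $n$ storage *positions*, divided in any way among its processors. A *placement* is a permutation $\pi$ that stores variable $\pi(a)$ at position $a$. The machine then works with the equivalent data $M^\pi_{ab}:=M_{\pi(a)\pi(b)}$ and $q^\pi_a:=q_{\pi(a)}$.

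**Asynchronous SOR Algorithm**

Fix $x^0\ge0$ and put $x^t:=x^0$ for $t<0$. With $\mathcal T_a$ the set of update instants of position $a$, let

$$x_a^{t+1}:=\begin{cases}\Big(x_a^t-\omega\Big(\sum_{b}M^\pi_{ab}\,x_b^{\tau_{ba}(t)}+q^\pi_a\Big)\Big)_+&\text{if }t\in\mathcal T_a,\\ x_a^t&\text{otherwise.}\end{cases}$$

This is the algorithm of [7, Section 5] with $E=I$. A positive diagonal scaling $E$ is covered by replacing $M$ and $q$ with $E^{1/2}ME^{1/2}$ and $E^{1/2}q$.

A *latency matrix* is an $n\times n$ matrix with entries in $\{0,\dots,B\}$ and zero diagonal. At instant $u$ the network has a latency matrix $d(u)$, and the value of $x_b$ available at position $a$ is $d_{ab}(u)$ instants old. We make three assumptions.

**A1** Any $Q$ consecutive instants include an element of each $\mathcal T_a$.

**A2** Each update $t\in\mathcal T_a$ reads its data at an instant $u=u_a(t)\ge0$ with $t-R\le u\le t$. Thus $\tau_{ba}(t)=u-d_{ab}(u)$ for $b\ne a$, while $\tau_{aa}(t)=t$. Different updates of the same position have different reading instants.

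**A3** There are distributions $\mathcal D_1,\dots,\mathcal D_N$ on latency matrices such that, for each $u$, the conditional distribution of $d(u)$ given the past is one of them. The past is a $\sigma$-field $\mathcal F_u$ for which $x^0,\dots,x^u$ are measurable.

**Remark** The last condition in **A2** holds whenever a position finishes one update before starting the next. Assumption **A3** holds with $N=1$ for any fixed latency matrix. It also holds with $N=1$ for latencies drawn afresh at each instant from one distribution, with arbitrary correlations between links. With point masses, it covers every deterministic sequence $d(u)$ that takes at most $N$ values, in any order. In that case the expectations below may be ignored.

Fix $p>2$, write $\mathbb E_\nu$ for expectation under $\mathcal D_\nu$, and define

$$\beta_{ab}:=\max_\nu\max\left\{\mathbb E_\nu d_{ab}^p,\ \mathbb E_\nu d_{ba}^p\right\}^{1/p},\qquad \beta:=\max_a\Big(\frac1n\sum_b\beta_{ab}^p\Big)^{1/p}. \tag{2.1}$$

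Always $\beta\le B$, but $\beta$ can be much smaller. For example, suppose the latencies are fixed and symmetric, and that at each position all but a fraction $B^{-p}$ of them are at most 1. Then $\beta\le2$.

## 3. A splitting lemma

We need a form of the Kadison–Singer theorem that treats several families of matrices at once, each in its own Schatten norm. The method of this section is not ours. The budgets, the potential and the dimension count come from the argument communicated by Bansal [2], and the Schatten-norm costs are credited there to Song and Yue [15]. Since our statement differs from the one in [2], we give the proof in full.

LEMMA 3.1. *Let $G$ be a finite set in which some disjoint pairs are marked, and let $0<\delta\le1$. For $\kappa=1,\dots,K$, let $(A^\kappa_e)_{e\in G}$ be positive semidefinite matrices whose size depends only on $\kappa$. Let $m_\kappa$ be positive integers and put $\alpha_\kappa:=\max_e\|A^\kappa_e\|_{(m_\kappa)}$. Then there are signs $y_e\in\{-1,1\}$, opposite on each marked pair, such that for every $\kappa$*

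$$\pm\sum_e y_eA_e^\kappa\preceq\delta\sum_eA_e^\kappa+\frac{400Km_\kappa\alpha_\kappa}{\delta}\,I. \tag{3.1}$$

*Proof.* It suffices to treat the case without marked pairs, with 100 in place of 400. To see this, merge each pair into one element and replace each family by two. The first carries the matrices of the unmarked elements and of the first members of the pairs. The second carries those of the second members, and zeros elsewhere. Apply the unmarked case to these $2K$ families, reverse the signs of the second members, and add the two resulting inequalities.

Discard families that vanish identically, and elements all of whose matrices vanish. Scale each family so that $\alpha_\kappa=\delta/(100Km_\kappa)$. For $z\in\mathbb R^G$ put

$$Z^\kappa(z):=I+\sum_e(\delta-z_e)A_e^\kappa,$$

and call $z$ *feasible* if every $Z^\kappa(z)$ is positive definite. We must find a sign vector $y$ such that $y$ and $-y$ are both feasible. For feasible $z$ let

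$$U_e^\kappa:=(Z^\kappa)^{-1/2}A_e^\kappa(Z^\kappa)^{-1/2},\qquad \gamma_e(z):=\sum_\kappa(m_\kappa+3)\|U_e^\kappa\|_{(m_\kappa)}>0.$$

The matrix $U^\kappa_e$ has the same eigenvalues as $(A^\kappa_e)^{1/2}(Z^\kappa)^{-1}(A^\kappa_e)^{1/2}$. Hence decreasing components of $z$ preserves feasibility and increases no $\gamma_e$.

*Step 1: an extremal state.* A *state with active set* $S\subseteq G$ is a pair $y,b\in\mathbb R^G$ with the following properties:

1. both $z^\pm:=b\pm y$ are feasible;
2. $|y_e|=1$ and $b_e=0$ for $e\notin S$;
3. $0<b_e\le1-|y_e|$ and $\sigma_e:=\phi_e-c_e>0$ for $e\in S$, where

$$\phi_e:=\frac{b_e}{10\sqrt{1-y_e^2}},\qquad c_e:=\gamma_e(z^+)+\gamma_e(z^-).$$

The pair $y=0$, $b=\delta\mathbf 1$ is a state with $S=G$, because there $c_e\le2\delta/25<\delta/10$. Choose a state with $|S|$ as small as possible. If $S$ is empty we are done. Suppose it is not, and keep the components outside $S$ fixed from now on.

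No state with active set $S$ has $b_e=1-|y_e|$ for some $e\in S$. Otherwise we could round $y_e$ to a nearest sign and set $b_e=0$. This increases neither $z_e^+$ nor $z_e^-$, so it would give a state with active set $S\setminus\{e\}$. The states with active set $S$ therefore form an open set.

The function $\Phi:=\sum_{e\in S}1/\sigma_e$ attains its minimum on this set. Indeed, on a sublevel set each $\phi_e$ is bounded away from zero. Since $b_e\le1-y_e^2$, so are $1-y_e^2$ and $b_e$. Moreover $c_e<1$ gives $A_e^\kappa\preceq Z^\kappa(z^\pm)$ for $e\in S$. Comparison with one fixed state $\bar z^\pm$ then gives $Z^\kappa(\bar z^\pm)\preceq(1+2|S|)Z^\kappa(z^\pm)$, so these matrices are uniformly positive definite. Thus the sublevel sets are compact.

Starting at a minimizer, consider for $h=(h^+,h^-)\in\mathbb R^{2|S|}$ the curve

$$z_e^\pm(t):=z_e^\pm+t\,h_e^\pm-\tfrac12t^2c_e(h_e^\pm)^2,\qquad e\in S, \tag{3.2}$$

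where $c_e$ has its value at the minimizer. Dots will denote derivatives at $t=0$.

*Step 2: the costs.* Fix $\kappa$, a sign, and $f\in S$ with $A_f^\kappa\ne0$. Write $m=m_\kappa$, $U=U_f^\kappa$ and

$$X:=-\sum_{e\in S}h_e^\pm U_e^\kappa,\qquad Y:=\sum_{e\in S}c_e(h_e^\pm)^2U_e^\kappa,$$

all evaluated at $t=0$. The corresponding term of $c_f$ along the curve is $\gamma=(m+3)\Theta^{1/m}$, where

$$\Theta(t):=\operatorname{tr}\big(U(I+tX+\tfrac12t^2Y)^{-1}\big)^m.$$

Expansion gives $\dot\Theta=-m\operatorname{tr}(U^mX)$ and

$$\ddot\Theta=m\sum_{l=0}^m\operatorname{tr}(U^lXU^{m-l}X)-m\operatorname{tr}(U^mY).$$

Each term of the sum is at most $\operatorname{tr}(U^mX^2)$, by the weighted arithmetic–geometric mean inequality in an eigenbasis of $U$. We also have $\ddot\gamma/\gamma\le\ddot\Theta/(m\Theta)$ by concavity, and $(\dot\gamma/\gamma)^2\le\operatorname{tr}(U^mX^2)/\Theta$ by the Cauchy–Schwarz inequality. Therefore

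$$\ddot\gamma+2\dot\gamma^2/\gamma\le\operatorname{tr}\big(W_f((m+3)X^2-Y)\big),\qquad W_f:=\gamma U^m/\Theta. \tag{3.3}$$

Put $W_f:=0$ if $A_f^\kappa=0$. For each $\kappa$ and each sign let $W^{\kappa,\pm}:=\sum_{f\in S}\sigma_f^{-2}W_f$, and define

$$\lambda_e^\pm:=\sum_\kappa\operatorname{tr}\big(W^{\kappa,\pm}U_e^\kappa(z^\pm)\big).$$

The contribution of $f=e$ shows that $\lambda_e^\pm>0$. By Cauchy–Schwarz, $\dot c_f^2/c_f$ is at most the sum of $\dot\gamma^2/\gamma$ over the terms of $c_f$. Summing (3.3), we get

$$\sum_{f\in S}\sigma_f^{-2}\left(\ddot c_f+2\dot c_f^2/c_f\right)\le\mathcal A(h)-\mathcal B(h), \tag{3.4}$$

where

$$\mathcal A(h):=\sum_{\kappa,\pm}(m_\kappa+3)\operatorname{tr}\big(W^{\kappa,\pm}(X^{\kappa,\pm})^2\big),\qquad \mathcal B(h):=\sum_{e,\pm}c_e\lambda_e^\pm(h_e^\pm)^2.$$

The quadratic form $\mathcal A$ is positive semidefinite. Since $(m_\kappa+3)(U_e^\kappa)^2\preceq\gamma_eU_e^\kappa$, its diagonal coefficients are at most $\gamma_e(z^\pm)\lambda_e^\pm$. Thus $\mathcal B^{-1/2}\mathcal A\mathcal B^{-1/2}$ has trace at most $|S|$, and fewer than $|S|$ of its $2|S|$ eigenvalues exceed 1. Hence $\mathcal A\le\mathcal B$ on a subspace of dimension greater than $|S|$. In this subspace choose $h\ne0$ satisfying the $|S|$ linear equations $\dot\sigma_e=0$.

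*Step 3: the contradiction.* Fix $e\in S$ and drop it from the notation. Put $u:=1-y^2$, $\xi:=\dot b/b$, $\zeta:=\dot u/u$ and $v:=\dot b^2+\dot y^2$. Differentiation of $\ln\phi$ gives

$$\frac{\ddot\phi}{\phi}+2\frac{\dot\phi^2}{\phi^2}=\left(2\xi^2-3\xi\zeta+\tfrac54\zeta^2\right)+\frac{\dot y^2}{u}+\frac{\ddot b}{b}+\frac{y\ddot y}{u}.$$

The bracket is at least $\xi^2/5$. Since $b\le u\le1$, the first two terms together are at least $v/(5u)$. By (3.2), $|\ddot y|\le|\ddot b|=cv$, so the last two terms together are at least $-2cv/b$. Finally, $c<\phi$ gives $2c/b<1/(5u)$. Thus $\ddot\phi+2\dot\phi^2/\phi\ge0$, with strict inequality if $v\ne0$.

Since $\dot\phi_e=\dot c_e$ and $c_e<\phi_e$, it follows that $-\ddot\sigma_e\le\ddot c_e+2\dot c_e^2/c_e$, strictly for at least one $e$. By (3.4),

$$\ddot\Phi=-\sum_{e\in S}\sigma_e^{-2}\ddot\sigma_e<0,$$

which is impossible at a minimizer. □

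## 4. The placement theorem

A *pattern* is a real matrix $P$ partitioned into blocks $P_{ab}$, $1\le a,b\le n$, all of one size, possibly rectangular. The Schur product $M\circ P$ has blocks $M_{ab}P_{ab}$.

THEOREM 4.1. *There is an absolute constant $C$ with the following property. Let $M$ and $V$ be symmetric $n\times n$ matrices, where $V$ has zero diagonal. Let $P^1,\dots,P^N$ be patterns with $\|P^\nu_{ab}\|_F\le V_{ab}$ for all $\nu,a,b$. Then some permutation $\pi$ satisfies*

$$\max_\nu\|M^\pi\circ P^\nu\|\le C\left(\frac{\rho(M)\max_\nu\|P^\nu\|}{n}+\sqrt{\log 2N}\;\frac{r(M)\,r(V)}{\sqrt n}\right). \tag{4.1}$$

The idea of the proof is that every $M^\pi\circ P^\nu$ is a principal submatrix of $M\otimes P^\nu$, indexed by a perfect matching between variables and positions. We halve the complete bipartite graph repeatedly, nearly halving the norm each time. We also keep the graph an expander, so that a perfect matching survives.

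*Proof. Step 1: reductions.* Replace $P^\nu_{ab}$ by

$$\begin{bmatrix}0&P^\nu_{ab}\\ (P^\nu_{ba})^T&0\end{bmatrix}$$

and $V$ by $\sqrt2V$. This preserves $\|P^\nu\|$ and $\|M^\pi\circ P^\nu\|$, so we may assume that the patterns are symmetric. The case $r(M)r(V)=0$ is trivial. Otherwise scale $M$ so that $r(M)r(V)=\sqrt n$.

Define the absolute constants

$$C_1:=3200,\qquad\varepsilon:=\tfrac1{300},\qquad k_2:=8+4C_1^2\varepsilon^{-4},\qquad\Lambda:=C_1^2\,2^{k_2}(k_2/\varepsilon)^4.$$

Let $G_0$ be the set of all pairs $e=(i,a)$, viewed as edges joining variable $i$ to position $a$. For $e=(i,a)$ and $f=(j,b)$, the matrix $Z^\nu:=M\otimes P^\nu$ has the block $Z^\nu_{ef}=M_{ij}P^\nu_{ab}$. The symmetric weights $w_{ef}:=M_{ij}^2V_{ab}^2$ satisfy

$$\|Z^\nu_{ef}\|_F^2\le w_{ef},\qquad w_{ee}=0,\qquad\sum_fw_{ef}\le n.$$

The norm of a symmetric block matrix is at most the largest row sum of the norms of its blocks. By Cauchy–Schwarz, $\|M^\pi\circ P^\nu\|\le n$ for every $\pi$. This proves the theorem for $n<\Lambda$, so we assume $n\ge\Lambda$.

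Say that $e$ and $f$ *conflict* if $w_{ef}>\Lambda$. Each edge has at most $n/\Lambda$ conflicts. Obtain $Y^\nu$ from $Z^\nu$, and $w'$ from $w$, by setting the entries of conflicting pairs to zero. On such pairs $\sqrt{w_{ef}}\le w_{ef}$, so the row sum bound gives

$$\|Y^\nu\|\le\rho(M)\|P^\nu\|+n. \tag{4.2}$$

*Step 2: the halving.* Put $D_k:=n2^{-k}$. Let $k_1\ge0$ satisfy $\Lambda\le D_{k_1}<2\Lambda$, and let $k_*:=k_1+k_2$. Set

$$\delta_k:=\begin{cases}\varepsilon\,2^{(k-k_1)/4}&\text{if }0\le k<k_1,\\ \varepsilon/k_2&\text{if }k_1\le k<k_*.\end{cases}$$

Then

$$\sum_k\delta_k\le7\varepsilon<\tfrac1{40},\qquad D_k\ge C_1^2\delta_k^{-4}\quad(k<k_*). \tag{4.3}$$

In particular, for nonnegative numbers $\xi_k$ and $\lambda$,

$$\xi_{k+1}\le(1+2\delta_k)\xi_k+\lambda\delta_k\ \text{ for all }k<l\quad\Longrightarrow\quad\xi_l\le2(\xi_0+\lambda). \tag{4.4}$$

We construct sets $G_0\supseteq G_1\supseteq\dots\supseteq G_{k_*}$. For $e=(i,a)$ let $\chi_e\in\mathbb R^{2n}$ be the indicator vector of its two endpoints. Let $H_k^\nu$ be the principal block submatrix of $Y^\nu$ on $G_k$. We follow the quantities

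$$\Sigma_k:=\frac1{D_k}\sum_{e\in G_k}\chi_e\chi_e^T,\qquad W_k:=\max_{f\in G_k}\sum_{e\in G_k}w'_{ef},\qquad h_k:=\max_\nu\|H_k^\nu\|,$$

and also $\Delta_k$, the largest number of conflicts that an edge of $G_k$ has within $G_k$.

Let $m:=\lceil\log2N\rceil$ and $\eta_k:=\delta_kD_k\sqrt m$. Let $X^\nu$ be the matrix obtained by applying the function $s\mapsto(|s|-\eta_k)_+$ to the eigenvalues of $H_k^\nu$. Then

$$\pm H_k^\nu\preceq\eta_kI+X^\nu,\qquad0\preceq X^\nu\preceq(H_k^\nu)^2/\eta_k,\qquad\|X^\nu\|\le h_k. \tag{4.5}$$

Let $\Pi_e$ be the coordinate projection onto block $e$. Apply Lemma 3.1 on $G_k$, with $\delta=\delta_k$, to the following four families.

| Family | $A_e$ | Exponent | Bound on $\alpha$ |
|---|---|---|---|
| 1 | $\chi_e\chi_e^T$ | $1$ | $2$ |
| 2 | $\operatorname{diag}(w'_{ef})_{f\in G_k}$ | $2$ | $\sqrt{\Lambda W_k}$ |
| 3 | the diagonal 0–1 matrix marking the $f\in G_k$ that conflict with $e$ | $2$ | $\sqrt{\Delta_k}$ |
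| 4 | $\bigoplus_\nu(X^\nu)^{1/2}\Pi_e(X^\nu)^{1/2}$ | $m$ | $2W_k/\eta_k$ |

For the last bound, note that $N^{1/m}\le2$ and that each direct summand has trace

$$\operatorname{tr}(\Pi_eX^\nu)\le\eta_k^{-1}\sum_{f\in G_k}\|Y^\nu_{ef}\|_F^2\le W_k/\eta_k.$$

No pairs are marked while $k<k_1$. The pairs marked later are specified in Step 4. Let $G_{k+1}$ consist of the edges that receive the sign $+1$, so that

$$2\sum_{e\in G_{k+1}}A_e=\sum_{e\in G_k}A_e+\sum_{e\in G_k}y_eA_e.$$

*Step 3: estimates.* By (3.1) and (4.3), family 1 gives

$$\|\Sigma_{k+1}-\Sigma_k\|\le\delta_k\|\Sigma_k\|+\frac{C_1}{\delta_kD_k}\le\delta_k(\|\Sigma_k\|+1).$$

Since $\|\Sigma_0\|=2$, induction yields

$$\|\Sigma_k-\Sigma_0\|\le\tfrac1{10},\qquad\text{where }\ \Sigma_0=\begin{bmatrix}I&J/n\\J/n&I\end{bmatrix}. \tag{4.6}$$

Family 2 gives

$$2W_{k+1}\le(1+\delta_k)W_k+\frac{C_1\sqrt{\Lambda W_k}}{\delta_k}\le(1+2\delta_k)W_k+\frac{C_1^2\Lambda}{\delta_k^3}.$$

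Thus (4.4) applies to $W_k/D_k$ with $\lambda=\Lambda$. As $W_0\le n$, we obtain $W_k\le4\Lambda D_k$.

For family 4, put $\Pi:=\sum_{e\in G_{k+1}}\Pi_e$ and use $\|\Pi X^\nu\Pi\|=\|(X^\nu)^{1/2}\Pi(X^\nu)^{1/2}\|$. From (4.5) and (3.1),

$$2h_{k+1}\le2\eta_k+(1+\delta_k)h_k+\frac{C_1mW_k}{\delta_k\eta_k}\le(1+\delta_k)h_k+6\Lambda\sqrt m\,\delta_kD_k.$$

Apply (4.4) to $h_k/D_k$. Since $D_{k_*}\le2\Lambda$, this gives

$$h_{k_*}\le4\Lambda\left(h_0/n+6\Lambda\sqrt m\right). \tag{4.7}$$

*Step 4: removal of the conflicts.* For $k<k_1$, family 3 gives, in the same way as family 2,

$$2\Delta_{k+1}\le(1+2\delta_k)\Delta_k+C_1^2\delta_k^{-3}.$$

In this range $2^{k-k_1}=(\delta_k/\varepsilon)^4$. Hence (4.4) applies to $\xi_k:=2^{k-k_1}\Delta_k$ with $\lambda=C_1^2\varepsilon^{-4}$. Since $\xi_0\le D_{k_1}/\Lambda<2$, we find $\Delta_{k_1}\le k_2/2$.

Greedy coloring now divides the conflicting pairs within $G_{k_1}$ into $k_2$ classes, each consisting of disjoint pairs. Assign one class to each of the remaining $k_2$ halvings, and mark those of its pairs whose two members are still present. Only one member of a marked pair survives. Consequently $G_{k_*}$ contains no conflicts.

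*Step 5: the matching.* We claim that $G_{k_*}$ contains a perfect matching. If not, Hall's theorem gives a set $S$ of vertices on one side and a set $S'$ on the other, with no edge between them and $|S|+|S'|=n+1$. We may assume $1\le|S|\le|S'|$. All edges leaving $S$ end in the complement $S''$ of $S'$ on its side, and $|S''|=|S|-1<n/2$.

By (4.6), every vertex has degree at least $0.9D_{k_*}$. Also, the biadjacency matrix divided by $D_{k_*}$ is within $0.1$ of $J/n$ in norm. Counting the edges that leave $S$ gives

$$0.9|S|\le\frac{|S||S''|}{n}+0.1\sqrt{|S||S''|}\le0.6|S|,$$

a contradiction.

Let $\{(\pi(a),a)\}$ be a perfect matching in $G_{k_*}$. It contains no conflicts, so $M^\pi\circ P^\nu$ is a principal submatrix of $H^\nu_{k_*}$. Now (4.1) follows from (4.2) and (4.7). □

Several known results are special cases with $N=1$ and scalar blocks. If $P$ marks the off-diagonal pairs inside $k$ equal groups, (4.1) is the paving theorem [11] with equal parts and bound $C(\rho(M)/k+r(M)/\sqrt k)$. A strictly triangular $P$ gives [13, Theorem 3]. If $M$ and $P$ are adjacency matrices and the product of their maximum degrees is a small enough multiple of $n$, the right side is less than 1. The two graphs can then be placed without a common edge, which is the Sauer–Spencer theorem [14] up to a constant.

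Each of the two terms in (4.1) is attained when $N=1$, $P$ is any symmetric scalar pattern, and $V_{ab}=|P_{ab}|$. For $M=J$, the left side equals $\rho(M)\|P\|/n$. For any $M$ with entries $\pm1$, every $M^\pi\circ P$ has a row of norm $r(M)r(V)/\sqrt n$.

## 5. Convergence for symmetric linear complementarity problems

Let $s^t:=x^{t+1}-x^t$, so that $s^t=0$ for $t<0$. The error caused by the network in a residual read at instant $u$ is

$$e_a^u:=\sum_bM^\pi_{ab}\big(x_b^u-x_b^{u-d_{ab}(u)}\big)=\sum_bM^\pi_{ab}\sum_{l=1}^{d_{ab}(u)}s_b^{u-l}.$$

Two lemmas precede the convergence theorem. The first charges this error to a weighted sum of past steps, a device familiar from work on unbounded delays [9].

LEMMA 5.1. *There are a placement $\pi$, depending only on $M$, $p$ and $\mathcal D_1,\dots,\mathcal D_N$, and weights $w_l\ge0$ with $\sum_lw_l\le1$, such that under* **A3**

$$\mathbb E\|e^u\|^2\le\Gamma^2\sum_{l=1}^Bw_l\,\mathbb E\|s^{u-l}\|^2,\qquad\Gamma:=C_p\,\beta\sqrt{\log2N}\,\rho(M). \tag{5.1}$$

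*The constant $C_p$ depends only on $p$.*

*Proof.* If $\beta=0$ then $e^u=0$ almost surely. Otherwise put

$$w_l:=(p-2)\beta^{p-2}(\beta+l)^{1-p}.$$

Comparison with an integral shows that $\sum_{l\ge1}w_l\le1$.

Let the block $P^\nu_{ab}$ have one row for each latency matrix $d$ and one column for each $l=1,\dots,B$. Its $(d,l)$ entry is $\sqrt{\mathcal D_\nu(d)/w_l}$ if $l\le d_{ab}$, and zero otherwise. The diagonal blocks vanish, and we put $V_{aa}:=0$. For $a\ne b$, Minkowski's inequality gives

$$\|P^\nu_{ab}\|_F^2=\mathbb E_\nu\sum_{l=1}^{d_{ab}}\frac1{w_l}\le\frac{(\beta+\beta_{ab})^p}{(p-2)\beta^{p-2}}=:V_{ab}^2.$$

A second use of that inequality, with (2.1), gives $r(V)^2/n\le2^p\beta^2/(p-2)$. Moreover $\|P^\nu\|\le\|P^\nu\|_F\le\sqrt n\,r(V)$ and $r(M)\le\rho(M)$. Theorem 4.1 therefore provides $\pi$ with $\|M^\pi\circ P^\nu\|\le\Gamma$ for all $\nu$, for a suitable $C_p$.

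The vector $\sigma$ with components $\sigma_{b,l}:=\sqrt{w_l}\,s_b^{u-l}$ is $\mathcal F_u$-measurable. On the event that the conditional distribution of $d(u)$ is $\mathcal D_\nu$,

$$\mathbb E\big[\|e^u\|^2\mid\mathcal F_u\big]=\|(M^\pi\circ P^\nu)\sigma\|^2\le\Gamma^2\|\sigma\|^2.$$

Taking expectations proves (5.1). □

For the rest of this section we use this placement, and write $M,q,\rho$ for $M^\pi,q^\pi,\rho(M)$. The total error in an update is

$$g_a^t:=\sum_bM_{ab}\big(x_b^t-x_b^{\tau_{ba}(t)}\big)\quad\text{for }t\in\mathcal T_a,$$

and we put $g_a^t:=0$ otherwise. Given a horizon $\bar t\ge1$ and a number $\theta\ge1$ with $\theta^{B+R+Q}\le2$, define for any sequence $z$ of random vectors

$$[z]:=\Big(\sum_{t=0}^{\bar t-1}\theta^t\,\mathbb E\|z^t\|^2\Big)^{1/2}.$$

LEMMA 5.2. *Under* **A2** *and* **A3**, $\ [g]\le\sqrt2\,(\Gamma+2R\rho)\,[s]$.

*Proof.* Let $M'$ be the off-diagonal part of $M$, so that $\|M'\|\le2\rho$. For $t\in\mathcal T_a$,

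$$g_a^t=e_a^{u_a(t)}+\sum_{k=u_a(t)}^{t-1}(M's^k)_a.$$

Each pair $(a,u)$ is read by at most one update, which occurs no later than $u+R$. By (5.1), the first terms therefore form a sequence whose squared seminorm is at most $\theta^R[e]^2\le\theta^{R+B}\Gamma^2[s]^2$.

The square of the second term is at most $R\sum_{k=t-R}^{t-1}(M's^k)_a^2$. These terms form a sequence whose squared seminorm is at most $4R^2\rho^2\theta^R[s]^2$. The triangle inequality completes the proof. □

THEOREM 5.3. *For every $p>2$ there is a constant $c_p>0$ with the following property. Let $M$ be symmetric, let $F$ be bounded below on $\mathbb R^n_+$, and use the placement of Lemma 5.1. Suppose that*

$$0<\omega\le\frac{c_p}{\left(1+R+\beta\sqrt{\log2N}\right)\rho(M)}. \tag{5.2}$$

*Then every run of the Asynchronous SOR Algorithm satisfying* **A1–A3** *has the following properties.*

*(a) For $t\ge Q$, the iterate $x^t$ solves (1.1) with $q$ replaced by $q-v^t$, where*

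$$\sum_{t\ge Q}\mathbb E\|v^t\|^2\le\frac{9Q^2}{\omega}\big(F(x^0)-F^*\big). \tag{5.3}$$

*Almost surely, every accumulation point of $\{x^t\}$ solves (1.1).*

*(b) If the smallest eigenvalue $\mu$ of $M$ is positive, then for all $t\ge0$*

$$\mathbb EF(x^t)-F^*\le4\cdot2^{-t/H}\big(F(x^0)-F^*\big),\qquad H:=B+R+\frac{5Q^2}{\omega\mu}. \tag{5.4}$$

*Proof.* Choose $c_p$ so that (5.2) implies $\omega\rho\le\frac14$ and $\sqrt2\,\omega(\Gamma+2R\rho)\le\frac14$. Lemma 5.2 then gives $[g]\le[s]/(4\omega)$.

For $t\in\mathcal T_a$ put

$$z_a^t:=(Mx^t+q)_a-g_a^t+s_a^t/\omega.$$

The update rule says precisely that

$$z_a^t\ge0,\qquad x_a^{t+1}\ge0,\qquad z_a^tx_a^{t+1}=0. \tag{5.5}$$

Since $x_a^t\ge0$, it follows that $z_a^ts_a^t\le0$, as in [7, Lemma 5.1]. Expanding $F$, we obtain

$$F(x^{t+1})-F(x^t)\le-\Big(\frac1\omega-\frac\rho2\Big)\|s^t\|^2+(s^t)^Tg^t.$$

Let $f_t:=\mathbb EF(x^t)-F^*\ge0$. Multiply by $\theta^t$, take expectations and sum. By Cauchy–Schwarz,

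$$\sum_{t=0}^{\bar t-1}\theta^t(f_{t+1}-f_t)\le-\frac{[s]^2}{2\omega}. \tag{5.6}$$

For $t\ge Q$ and each $a$, let $t'$ be the last update of position $a$ before $t$. By **A1**, $t-Q\le t'<t$, and $x_a^t=x_a^{t'+1}$. Define

$$v_a^t:=(Mx^t+q)_a-z_a^{t'}=\sum_{k=t'}^{t-1}(Ms^k)_a+g_a^{t'}-s_a^{t'}/\omega.$$

By (5.5), $x^t$ solves the problem with data $M$ and $q-v^t$. Put $v^t:=0$ for $t<Q$. The sum over $k$ has at most $Q$ terms, and each pair $(a,t')$ serves at most $Q$ values of $t$. Hence

$$[v]\le\sqrt2\,Q\rho\,[s]+\sqrt{2Q}\left([g]+[s]/\omega\right),\qquad\text{so that}\qquad[v]^2\le\frac{9Q^2}{2\omega^2}[s]^2. \tag{5.7}$$

To prove (a), take $\theta=1$. Then (5.6) gives $f_{\bar t}\le f_0$ and $[s]^2\le2\omega f_0$ for every $\bar t$, and (5.3) follows from (5.7). In particular $v^t\to0$ almost surely. Passing to the limit along a convergent subsequence shows that every accumulation point solves (1.1).

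To prove (b), let $x^*$ minimize $F$ on $\mathbb R^n_+$. For $t\ge Q$, part (a) gives $(Mx^t+q-v^t)^T(x^*-x^t)\ge0$. Therefore

$$F^*\ge F(x^t)+(v^t)^T(x^*-x^t)+\frac\mu2\|x^*-x^t\|^2\ge F(x^t)-\frac{\|v^t\|^2}{2\mu}.$$

Take $\theta:=2^{1/H}$. This is allowed because $H\ge B+R+Q$, and it satisfies $\theta-1\le1/H\le\omega\mu/(5Q^2)$. Sum by parts in (5.6), using $f_t\le f_0$ for $t<Q$ and the last inequality for $t\ge Q$:

$$\theta^{\bar t-1}f_{\bar t}+\frac{[s]^2}{2\omega}\le f_0+\sum_{t=1}^{\bar t-1}(\theta^t-\theta^{t-1})f_t\le2f_0+\frac{\theta-1}{2\mu}[v]^2.$$

By (5.7), the final term is at most $9[s]^2/(20\omega)$. Thus $\theta^{\bar t-1}f_{\bar t}\le2f_0$, which implies (5.4). □

We add two comments on the bound (5.2). First, one placement serves all admissible vectors $q$, all starting points, all update and reading times, and all orders in which the $N$ network states occur. For fixed latencies, the product $B_0\sqrt{\mathcal L}$ of (1.2) is replaced, up to a constant, by $1+R+\beta$. This holds even if all $n$ positions are updated at every instant.

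Second, the largest latency enters (5.4) only additively. Suppose that $Q$, $R$, $N$ and $\beta$ are bounded and that $\omega$ is at the upper end of (5.2). Then the error bound halves every $O(B+\rho/\mu)$ instants. Projected Jacobi iteration with a barrier spends $B+1$ instants on each step, so its standard bound is of order $(B+1)\rho/\mu$.

## 6. Limits of the bound

In all three examples $R=0$, $x^0=0$ and $B\ge1$, and the latencies do not change during a run.

**Example 6.1 (the order in $\beta$ is optimal).** Let $n=4$, $M=J$ and $q=-4\cdot\mathbf 1$, and let $d_{ab}=B$ for $a\ne b$. All placements are equivalent. Update every position for $B+1$ consecutive instants, pause for $B$ instants, and repeat. Take

$$\omega=\frac1{B+1}\le\frac4{(1+\beta)\rho(M)}.$$

All components remain equal. If their value at the start of a burst is $y$, the burst applies the map $z\mapsto(z-\omega(z+3y-4))_+$ a total of $B+1$ times, starting from $z=y$.

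The first burst leads from 0 to $y_1=4(1-(1-\omega)^{B+1})\ge2$. Since $3y_1-4\ge y_1$, each step of the second burst either lowers $z$ by at least $\omega y_1$ or gives zero. The second burst therefore ends at 0. The sequence is periodic, and its accumulation point 0 does not solve (1.1).

**Example 6.2 (the number of states matters).** Let $k=4^j$ with $j\ge5$ odd, and let $S$ be the $j$th Kronecker power of the $4\times4$ matrix $J-2I$. Then $S$ is symmetric with entries $\pm1$, its diagonal entries are $-1$, $S^2=kI$, and $S\mathbf 1=\sqrt k\,\mathbf 1$. Put

$$M_k:=2I+S/\sqrt k,\qquad q:=-3\cdot\mathbf 1.$$

The eigenvalues of $M_k$ are 1 and 3. Following the idea of Chazan and Miranker [5], we match the delays to the signs: $d_{ab}=B$ if $S_{ab}=1$, and $d_{ab}=0$ otherwise. Use the identity placement and update every position at every instant. Then $x^t=y^t\mathbf 1$, where

$$y^{t+1}=\Big(y^t+\omega\Big(3-3y^t+\frac{\sqrt k+1}2\,(y^t-y^{t-B})\Big)\Big)_+.$$

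Let $\omega\ge8/(B\sqrt k)$. If $y^{u+1}\ge(1+1/B)y^u$ for all $u<t$, then $y^{t-B}\le y^t/2$, and so

$$y^{t+1}\ge y^t+3\omega+\omega\left(\tfrac14\sqrt k-3\right)y^t\ge(1+1/B)y^t+3\omega.$$

By induction $y^t\to\infty$. Since $\mathcal L=k$, the factor $B_0\sqrt{\mathcal L}$ in (1.2) cannot be avoided when the placement is prescribed.

Now let the network have $N=k!$ states, given by the simultaneous row and column permutations of $d$. Whatever placement is chosen, one state reproduces the run above. Since $k\ge\ln N/\ln\ln N$ and $\beta\le B$, the factor $\sqrt{\log2N}$ in (5.2) cannot be replaced by $o(\sqrt{\log N/\log\log N})$.

**Example 6.3 (a random placement does not suffice).** Given any $\omega>0$, choose $k$ as in Example 6.2 with $8/\sqrt k\le\omega$. Let $M$ be block diagonal with $n/k$ copies of $M_k$, and let $q=-3\cdot\mathbf 1$. Divide the positions into $k$ equal classes. A link between classes $i$ and $j$ has latency 1 if $S_{ij}=1$, and latency 0 otherwise. Update every position at every instant. Here $N=1$, $\beta\le B=1$ and $\rho(M)=3$.

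Call a diagonal block *bad* if its $i$th variable is placed in class $i$ for every $i$. A bad block diverges by Example 6.2. Under a uniformly random placement, as $n\to\infty$, the probability that a given block is bad tends to $k^{-k}$. The probability that two given blocks are both bad tends to $k^{-2k}$. By Chebyshev's inequality, a bad block exists with probability tending to 1.

Thus the proportion of placements that diverge tends to 1. Yet if $\omega\le c_p/6$, Theorem 5.3 provides for every $n$ a placement that converges linearly, with a rate bound independent of $n$ and $k$.

## 7. Conclusion

For symmetric linear complementarity problems with objective bounded below, the dependence of the asynchronous relaxation interval on problem size can be removed by placing the variables suitably. With fixed latencies, or latencies drawn afresh from one distribution, the interval has length of order $1/((1+R+\beta)\rho(M))$, however many processors take part. Arbitrary switching among $N$ network states costs a factor of at most $\sqrt{\log2N}$, with $\beta$ computed from the worst state of each link.

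Several questions remain. The constant $c_p$ produced by our proof is extremely small, chiefly because of Step 4 of Theorem 4.1, so the result determines an order of magnitude and does not give a usable value of $\omega$. We have not analyzed the cost of finding the placement. We also do not know whether $p=2$ is admissible in Theorem 5.3, or whether $\sqrt{\log2N}$ can be lowered to match Example 6.2.

## REFERENCES

[1] H. AVRON, A. DRUINSKY AND A. GUPTA, *Revisiting asynchronous linear solvers: Provable convergence rate through randomization*, Journal of the ACM, 62 (2015), Article 51.

[2] N. BANSAL, *A simple walk for algorithmic Kadison–Singer*, arXiv:2612.50729.

[3] D.P. BERTSEKAS AND J.N. TSITSIKLIS, *Parallel and Distributed Computation*, Prentice–Hall, Englewood Cliffs, New Jersey, 1989.

[4] E. CARSON AND Y. MA, *Asynchronous Jacobi and randomized Gauss–Seidel methods in shared and distributed memory: A unified convergence-rate analysis*, arXiv:2609.15605, 2026.

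[5] D. CHAZAN AND W. MIRANKER, *Chaotic relaxation*, Linear Algebra and its Applications, 2 (1969), pp. 199–222.

[6] Y.K. CHEUNG AND R. COLE, *A unified approach to analyzing asynchronous coordinate descent and tatonnement*, arXiv:1612.09171, 2016.

[7] R. DE LEONE, *Partially and totally asynchronous algorithms for linear complementarity problems*, Computer Sciences Technical Report 888, University of Wisconsin, Madison, 1989 (revised 1990).

[8] H.R. FEYZMAHDAVIAN AND M. JOHANSSON, *Asynchronous iterations in optimization: New sequence results and sharper algorithmic guarantees*, Journal of Machine Learning Research, 24 (2023); arXiv:2109.04522.

[9] R. HANNAH AND W. YIN, *On unbounded delays in asynchronous parallel fixed-point algorithms*, Journal of Scientific Computing, 76 (2018), pp. 299–326.

[10] J. LIU AND S.J. WRIGHT, *Asynchronous stochastic coordinate descent: Parallelism and convergence properties*, SIAM Journal on Optimization, 25 (2015), pp. 351–376.

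[11] A.W. MARCUS, D.A. SPIELMAN AND N. SRIVASTAVA, *Interlacing families II: Mixed characteristic polynomials and the Kadison–Singer problem*, Annals of Mathematics, 182 (2015), pp. 327–350.

[12] S. NITZAN, A. OLEVSKII AND A. ULANOVSKII, *Exponential frames on unbounded sets*, Proceedings of the American Mathematical Society, 144 (2016), pp. 109–118. (An earlier use of repeated Kadison–Singer halving with summable errors, a device on which Section 4 relies.)

[13] P. OSWALD AND W. ZHOU, *Random reordering in SOR-type methods*, Numerische Mathematik, 135 (2017), pp. 1207–1220; arXiv:1510.04727.

[14] N. SAUER AND J. SPENCER, *Edge disjoint placement of graphs*, Journal of Combinatorial Theory, Series B, 25 (1978), pp. 295–302.

[15] Z. SONG AND S. YUE, *Square-root log-rank standard deviations for the higher-rank Kadison–Singer problem: Polynomial-time algorithms via Schatten-norm potentials*, IACR ePrint 2026/2193, 2026.

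[16] J.A. TROPP, *The random paving property for uniformly bounded matrices*, Studia Mathematica, 185 (2008), pp. 67–82.

[17] P. TSENG, *On the rate of convergence of a partially asynchronous gradient projection algorithm*, SIAM Journal on Optimization, 1 (1991), pp. 603–619.
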